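# A Short Proof of the Coverage and Regret Bounds for Dual-Calibrated Online Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-HQ-DCOCI algorithm updates conformal thresholds by gradient steps on a non-convex hybrid quantile loss. Its main guarantee bounds the coverage error in terms of the dynamic regret. The existing analysis passes through generalized weak pseudo-convexity, a comparison with conditional quantiles, and three different martingales. We give a shorter, self-contained proof. The coverage bound follows from the area of two trapezoids and the Azuma–Hoeffding inequality. The regret bounds follow because a step toward a point cannot overshoot it by more than the step length. The conclusions are also stronger: the intrinsic bias term disappears, the other constants improve, and the coverage bound holds for every predictable sequence of thresholds.

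## 1 Introduction

Online conformal inference adjusts a threshold round by round so that prediction sets keep a prescribed coverage while the data drift. Gibbs & Candès (2021) did this by gradient descent on the quantile loss, and later work refined the step sizes (Bhatnagar et al., 2023; Angelopoulos et al., 2024). Anonymous (2026), which we call *the source paper*, changes the loss itself and adds a momentum correction. Its main result, Theorem 5.3, bounds the coverage error of the resulting algorithm in terms of the dynamic regret. Its Theorems 5.1 and 5.2 bound that regret.

The source paper's proof, the only one we know of, has three layers. (1) *A substitute for convexity*: generalized weak pseudo-convexity is verified by cases, transferred to a rescaled loss, and inserted into a squared-distance recursion. (2) *A statistical comparator*: each threshold is compared with the conditional quantile of the score. The loss of that quantile must then be estimated, which leaves a bias term. (3) *Three martingales*: the comparator's loss, its coverage, and its disagreement with the algorithm are concentrated separately.

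All three layers can be avoided. Our contributions are the following.

- We prove the coverage bound with one bounded test function for each sign of the error. No comparator is introduced, so no bias term arises.
- We prove the regret bounds from the direction and length of each step, with no notion of convexity.
- We recover Theorems 5.1–5.3 of the source paper with the same learning rates and smaller constants. Our theorems carry the same numbers as the statements they imply.

Section 2 gives the setting and earlier work. Sections 3 and 4 describe the loss and the algorithm, Section 5 states the guarantees, and Section 6 concludes. Appendices A and B contain all proofs.

## 2 Background

### 2.1 Problem Setup

Fix a miscoverage level $\alpha\in(0,1)$ and let $\mathcal Q=[0,R]$. In round $t$ the learner chooses a threshold $q_t\in\mathcal Q$ and then sees a nonconformity score $s_t\in\mathcal Q$. The response is covered exactly when $s_t\le q_t$, so the empirical coverage is

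$$\hat C_T=\frac1T\sum_{t=1}^T\mathbf 1\{s_t\le q_t\}.$$

We write $x_+=\max(x,0)$ and

$$A=\max(\alpha,1-\alpha),\qquad m=\min(\alpha,1-\alpha),\qquad \sigma=\sqrt{\alpha(1-\alpha)}\ \ge m.$$

### 2.2 Online Conformal Inference

Several works derive coverage from quantile loss. Jung et al. (2023, Section 3.1) show that, when the score density is at most $C$, a coverage error $x$ costs at least $x^2/(2C)$ in excess expected loss. This is the closest antecedent of our coverage argument. Bhatnagar et al. (2023, Appendix C) pass from regret to coverage through a self-calibration inequality in the style of Steinwart & Christmann (2011). Ramalingam et al. (2025) relate swap regret to threshold-calibrated coverage, and Liu et al. (2026) derive coverage from linearized regret.

The regret in the source paper has a special feature. Its comparator has zero loss in every round, so the regret equals the total loss. We can therefore compare coverage directly with the loss incurred.

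### 2.3 Related Proof Techniques

Telescoping a potential against a moving comparator is due to Zinkevich (2003). Yang et al. (2016) use it with the path length of the minimizers, and Gao et al. (2018) treat weakly pseudo-convex losses. We keep the telescoping and replace the squared distance by a truncated distance. The observation that an iterate overshoots by at most one step also underlies the boundedness lemma of Gibbs & Candès (2021). Our test function is a dual form of the bathtub principle (Lieb & Loss, 2001, Theorem 1.14): a bounded density cannot put much mass where the loss is small.

We use one external result.

**Azuma–Hoeffding inequality** (Hoeffding, 1963; Azuma, 1967; see Cesa-Bianchi & Lugosi, 2006, Lemma A.7). *Let $X_1,\dots,X_T$ be adapted to a filtration $(\mathcal F_t)$ and take values in $[0,c]$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T X_t\le\frac1T\sum_{t=1}^T\mathbb E[X_t\mid\mathcal F_{t-1}]+c\sqrt{\frac{\log(1/\delta)}{2T}}. \tag{1}$$

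## 3 Hybrid Quantile Loss

### 3.1 Definition

Let $w(z)=\alpha$ for $z\le0$ and $w(z)=1-\alpha$ for $z>0$, and let $f(x)=x^2/(1+x^2)$. For $\tau\in(0,1)$ and $\gamma,\lambda,\varepsilon>0$, the ε-HQ loss of the source paper is

$$L_\varepsilon(z)=\tau\,w(z)\,(|z|-\varepsilon)_++\frac{1-\tau}{\gamma}\,f\Big(\sqrt{\lambda w(z)}\,(|z|-\varepsilon)_+\Big).$$

Round $t$ has a width $\varepsilon_t>0$ and slopes $a_t^+,a_t^-\ge a_{\min}$, where $a_{\min}>0$ is a constant. For a threshold $q$, put $z=s_t-q$, and let $a=a_t^+$ if $z>0$ and $a=a_t^-$ otherwise. The *scaled loss* is

$$\tilde\ell_t(q)=L_{\varepsilon_t}(az)/a.$$

The source paper writes the map $z\mapsto az$ with an intercept, which its Eq. (7) makes zero for both signs. Its constants are

$$\mu=\tau m,\qquad K=\tau A+\frac{1-\tau}{\gamma}\cdot\frac{\sqrt{\lambda A}}{2},\qquad M=\tau A+\frac{1-\tau}{\gamma}\cdot\frac{3\sqrt{3\lambda A}}{8}.$$

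### 3.2 Mathematical Properties

Let $I_t=[s_t-\varepsilon_t/a_t^+,\ s_t+\varepsilon_t/a_t^-]$. The distance from $q$ to $I_t$ is $d_t(q)=(|z|-\varepsilon_t/a)_+$.

**Theorem 3.1 (Basic Properties).** *For every $q\in\mathbb R$:*

1. ***Size:*** *$\tau\,w(s_t-q)\,d_t(q)\le\tilde\ell_t(q)\le K\,d_t(q)$.*
2. ***Slope:*** *Every Clarke subgradient $g\in\partial\tilde\ell_t(q)$ satisfies $|g|\le M$ and $g(q-u)\ge0$ for all $u\in I_t$. If $q\notin I_t$, then $|g|\ge\mu$.*

Thus the loss vanishes exactly on $I_t$, and a gradient step heads toward $I_t$. The proof is in Appendix A.

## 4 Dual-Calibrated Online Conformal Inference

### 4.1 Gain Balancing

The source paper works throughout with $\gamma$ and $\lambda$ chosen to make the two summands of $M$ equal, so that $M=2\tau A$. We need only

$$M\ge2\mu,\qquad K\le M. \tag{2}$$

The second inequality holds for all parameters, since $1/2<3\sqrt3/8$. The value of $\lambda$ printed in the source paper's Eq. (5) is three times the balancing value. It gives $M=(1+\sqrt3)\tau A$, so (2) holds for it too.

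### 4.2 Threshold Update

The slopes and the width $\varepsilon_t$ are computed from rounds before $t$; their formulas play no role here. Starting from $q_1=\hat q_1\in\mathcal Q$, the algorithm takes a base step and a momentum step:

$$\hat q_{t+1}=\Pi_{\mathcal Q}(\hat q_t-\eta g_t),\qquad q_{t+1}=\Pi_{\mathcal Q}(\hat q_{t+1}-\eta'\nu_{t+1}).$$

Here $\Pi_{\mathcal Q}$ is projection onto $\mathcal Q$, $g_t\in\partial\tilde\ell_t(\hat q_t)$, and $\nu_{t+1}\in[-1,1]$ is an average of recent gradient signs. In particular,

$$|q_t-\hat q_t|\le\eta'. \tag{3}$$

This is the update defined in Section 4 of the source paper and analyzed in its Appendix B. Its pseudocode is indexed differently: it takes the residual at $q_t$ and refreshes the windows first. We follow the analyzed version.

## 5 Theoretical Analysis

Let $q_t^{\rm opt}$ be any minimizer of $\tilde\ell_t$ on $\mathcal Q$. Since $s_t\in I_t\cap\mathcal Q$, we have $q_t^{\rm opt}\in I_t$ and $\tilde\ell_t(q_t^{\rm opt})=0$. (The source paper introduces $q_t^{\rm opt}$ through the unscaled loss and takes it to minimize $\tilde\ell_t$ as well. We require only the latter property.) The path length and the dynamic regret are

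$$V_T=\sum_{t=1}^{T-1}|q_{t+1}^{\rm opt}-q_t^{\rm opt}|,\qquad \tilde R_T^{\rm dyn}=\sum_{t=1}^T\big[\tilde\ell_t(q_t)-\tilde\ell_t(q_t^{\rm opt})\big]=\sum_{t=1}^T\tilde\ell_t(q_t).$$

### 5.1 Dynamic Regret Analysis

Fix any $V\ge V_T$ and put $B=\sqrt{T(4R^2+3RV)}$.

**Theorem 5.1 (Base Dynamic Regret).** *For every score sequence and every $\eta>0$,*

$$\sum_{t=1}^T\tilde\ell_t(\hat q_t)\le K\sum_{t=1}^Td_t(\hat q_t)\le K\Big(\eta MT+\frac{R(R+V_T)}{\eta\mu}\Big). \tag{4}$$

*For $\eta=B/(TM)$, the right side is at most $\frac56\,KMB/\mu$.*

**Theorem 5.2 (Joint Dynamic Regret).** *For $\eta=B/(TM)$ and $\eta'=KB/(\mu T)$,*

$$\tilde R_T^{\rm dyn}\le\frac{11}{6}\,\frac{KM}{\mu}\sqrt{T(4R^2+3RV)}.$$

With $V=V_T$, these are the learning rates of the source paper, whose bounds have $1$ and $2$ in place of $5/6$ and $11/6$. Minimizing (4) over $\eta$ gives $2K\sqrt{(M/\mu)\,TR(R+V_T)}$, which replaces the factor $M/\mu$ by its square root. The proofs are in Appendices B.1 and B.2.

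### 5.2 Coverage Validity Analysis

Let $\mathcal F_t$ be the information available after round $t$. Thus $s_t$ is $\mathcal F_t$-measurable, while $q_t$ and $\varepsilon_t$ are *predictable*, meaning $\mathcal F_{t-1}$-measurable. As in the source paper's martingale argument, this requires that the learning rates not depend on future scores. Tuning them with a deterministic bound $V$ meets the requirement. We make the same distributional assumption as the source paper.

**Assumption 5.1 (Bounded Conditional Density).** *Given $\mathcal F_{t-1}$, the score $s_t$ has a density bounded by a constant $C$.*

**Theorem 5.3 (Coverage Error Bound).** *Suppose Assumption 5.1 holds, and let $\bar\varepsilon_T=\frac1T\sum_{t=1}^T\varepsilon_t$. For any predictable thresholds and widths, and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|\hat C_T-(1-\alpha)\big|\le\frac{C}{\tau\sigma}\cdot\frac{\tilde R_T^{\rm dyn}}{T}+\frac{\sqrt2\,C}{a_{\min}}\,\bar\varepsilon_T+\sqrt{\frac{\log(2/\delta)}{T}}. \tag{5}$$

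The bound in the source paper is

$$\frac{C}{\mu}\cdot\frac{\tilde R_T^{\rm dyn}}{T}+\frac{2C}{a_{\min}}\,\bar\varepsilon_T+\frac C\mu\,\Delta_\infty+\mathcal O\Big(\sqrt{\frac{\log(1/\delta)}{T}}\Big),\qquad \Delta_\infty=\frac{CMZ_{\rm abs}^2}{2a_{\min}^2}+\frac{1-\tau}{a_{\min}}, \tag{6}$$

where $Z_{\rm abs}$ is the largest absolute value in the target range of its residual map. In its proof, the $\mathcal O$ term is a parameter-dependent multiple of $\sqrt{\log(3/\delta)/T}$. Since $\tau\sigma\ge\mu$, $\sqrt2<2$ and $\Delta_\infty>0$, (5) implies (6) term by term. The proof is in Appendix B.3.

**Corollary 5.4 (Asymptotic Coverage Bias).** *In the setting of Theorem 5.3, suppose that $\tilde R_T^{\rm dyn}/T\to0$ almost surely, as it does under Theorem 5.2 when $V=o(T)$. Then, almost surely,*

$$\limsup_{T\to\infty}\big|\hat C_T-(1-\alpha)\big|\le\frac{\sqrt2\,C}{a_{\min}}\limsup_{T\to\infty}\bar\varepsilon_T .$$

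The source paper prints the hypothesis of its corollary as $V_T=O(T)$, which always holds. Its proof uses $V_T=o(T)$, and that is the version we recover.

Neither (5) nor (6) shows that coverage converges to $1-\alpha$: the first two terms of (5) always have expected sum at least $\sigma/2$. The term we remove is nevertheless large. Under the range condition used in the source paper's proof, $C\Delta_\infty/\mu\ge A/(4m)$, which is $2.25$ at $\alpha=0.1$. Appendix B.5 proves both statements.

## 6 Conclusion

The guarantees of ε-HQ-DCOCI rest on two properties of its loss. The loss is comparable to the distance from an interval around the score, and its gradient steps head toward that interval at a controlled speed. Together these give the regret bounds. The lower bound on the loss and the density bound give coverage, whatever predictable rule produced the thresholds.

## A Proof of Theorem 3.1

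Write $w=w(s_t-q)$ and $d=d_t(q)$. The definitions give

$$\tilde\ell_t(q)=\tau wd+\frac{1-\tau}{\gamma a}\,f\big(a\sqrt{\lambda w}\,d\big). \tag{7}$$

**1. Size.** For $x\ge0$ we have $0\le f(x)\le x/2$. Substitute this in (7) and use $w\le A$.

**2. Slope.** For $x\ge0$, the derivative $f'(x)=2x/(1+x^2)^2$ is nonnegative and has maximum $3\sqrt3/8$, attained at $x=1/\sqrt3$. Hence the derivative of (7) with respect to $d$ lies in $[\mu,M]$. It follows that $\tilde\ell_t'$ lies in $[-M,-\mu]$ to the left of $I_t$, is zero in its interior, and lies in $[\mu,M]$ to its right. At either endpoint, the Clarke subgradients lie between $0$ and the outer one-sided derivative. In each case the claim holds. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Put $h=\eta M$ and $\Phi_t(q)=(|q-q_t^{\rm opt}|-h)_+$.

**Step 1: One round.** By Theorem 3.1, the unprojected step heads toward $q_t^{\rm opt}$ and has length $\eta|g_t|\le h$. So it either shortens the distance to $q_t^{\rm opt}$ by $\eta|g_t|$ or ends within $h$ of that point. Projection does not increase the distance. Therefore

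$$\Phi_t(\hat q_t)-\Phi_t(\hat q_{t+1})\ \ge\ \min\{\Phi_t(\hat q_t),\ \eta|g_t|\}\ \ge\ \frac{\eta\mu}{R}\,\big(d_t(\hat q_t)-h\big). \tag{8}$$

The second inequality is trivial if $d_t(\hat q_t)\le h$. Otherwise, the two entries of the minimum are at least $d_t(\hat q_t)-h$ and $\eta\mu$. Both of these numbers lie in $[0,R]$, because $\eta\mu\le h<d_t(\hat q_t)\le R$. Each is thus at least their product divided by $R$.

**Step 2: Summation.** We have $0\le\Phi_t\le R$ on $\mathcal Q$, and $\Phi_{t+1}-\Phi_t\le|q_{t+1}^{\rm opt}-q_t^{\rm opt}|$ pointwise. The left sides of (8) therefore sum to at most $R+V_T$. Rearranging and using $\tilde\ell_t\le Kd_t$ gives (4).

For $\eta=B/(TM)$, the inequalities $M\ge2\mu$ and $R(R+V_T)\le B^2/(3T)$ give

$$\eta MT+\frac{R(R+V_T)}{\eta\mu}\le B+\frac{MB}{3\mu}\le\frac56\cdot\frac{MB}{\mu}.\qquad∎$$

The proof uses only property 2 of Theorem 3.1 about $g_t$. It therefore also applies if, as in the source paper's warm-up rounds, the mapped residual is clipped before the derivative is evaluated. It suffices that the clipping interval contain $[-\varepsilon_t,\varepsilon_t]$ in its interior.

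### B.2 Proof of Theorem 5.2

By Theorem 3.1 and (3),

$$\tilde\ell_t(q_t)\le Kd_t(q_t)\le Kd_t(\hat q_t)+K\eta'.$$

Sum over $t$. The first terms contribute at most $\frac56KMB/\mu$ by Theorem 5.1. The second terms contribute $K^2B/\mu$, which is at most $KMB/\mu$ by (2). ∎

### B.3 Proof of Theorem 5.3

Put $z_t=s_t-q_t$ and $b_t=\varepsilon_t/a_{\min}$. Fix a sign $\theta\in\{-1,1\}$ and define

$$\psi_t(z)=\Big(\sigma+\theta\big[\mathbf 1\{z\le0\}-(1-\alpha)\big]-\frac C\sigma\,w(z)\,(|z|-b_t)_+\Big)_+ .$$

**Step 1: The area under $\psi_t$.** The region under the graph consists of two trapezoids, one on each side of the origin. To the left, $\psi_t$ stays at height $H=(\sigma+\theta\alpha)_+$ for a length $b_t$ and then falls to zero at rate $C\alpha/\sigma$. To the right, it stays at height $H'=(\sigma-\theta(1-\alpha))_+$ for a length $b_t$ and then falls at rate $C(1-\alpha)/\sigma$. By Cauchy–Schwarz and the definition of $\sigma$,

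$$(H+H')^2\le\frac{H^2}{\alpha}+\frac{H'^2}{1-\alpha}\le\big(\sqrt{1-\alpha}+\theta\sqrt\alpha\big)^2+\big(\sqrt\alpha-\theta\sqrt{1-\alpha}\big)^2=2 .$$

In particular, $0\le\psi_t\le\sqrt2$. Given $\mathcal F_{t-1}$, the function $\psi_t$ is fixed and $z_t$ has density at most $C$. Hence

$$\mathbb E[\psi_t(z_t)\mid\mathcal F_{t-1}]\le C\int_{\mathbb R}\psi_t=Cb_t(H+H')+\frac\sigma2\Big(\frac{H^2}{\alpha}+\frac{H'^2}{1-\alpha}\Big)\le\sqrt2\,Cb_t+\sigma. \tag{9}$$

**Step 2: Averaging.** Since $(|z_t|-b_t)_+\le d_t(q_t)$, Theorem 3.1 gives $w(z_t)(|z_t|-b_t)_+\le\tilde\ell_t(q_t)/\tau$. Dropping the outer positive part in $\psi_t$ then yields the first inequality below. The second holds with probability at least $1-\delta/2$, by (9) and by (1) with $c=\sqrt2$:

$$\sigma+\theta\big[\hat C_T-(1-\alpha)\big]-\frac{C}{\tau\sigma}\cdot\frac{\tilde R_T^{\rm dyn}}T\ \le\ \frac1T\sum_{t=1}^T\psi_t(z_t)\ \le\ \sigma+\frac{\sqrt2\,C}{a_{\min}}\,\bar\varepsilon_T+\sqrt{\frac{\log(2/\delta)}T}.$$

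Cancel $\sigma$ and take a union bound over the two signs. This is (5). ∎

### B.4 Proof of Corollary 5.4

Apply Theorem 5.3 with $\delta=T^{-2}$ for each $T\ge2$. The failure probabilities are summable, so almost surely (5) holds for all large $T$. Its first and last terms tend to zero. ∎

### B.5 The Size of the Bounds

This subsection proves the two statements that close Section 5. They are not used elsewhere.

Take $\theta=0$ in Appendix B.3. Then $H=H'=\sigma\le1/2$, and the area formula in (9) gives $\mathbb E[\psi_t(z_t)\mid\mathcal F_{t-1}]\le Cb_t+\sigma/2$. Also $\psi_t(z_t)\ge\sigma-C\tilde\ell_t(q_t)/(\tau\sigma)$. Taking expectations and averaging over $t$,

$$\mathbb E\Big[\frac{C}{\tau\sigma}\cdot\frac{\tilde R_T^{\rm dyn}}T+\frac{C}{a_{\min}}\,\bar\varepsilon_T\Big]\ge\frac\sigma2 .$$

Step 2 of the source paper's coverage proof takes a mapped residual to lie in $[-Z_{\rm abs},Z_{\rm abs}]$ and to have density at most $C/a_{\min}$. A density integrates to one, so this forces $CZ_{\rm abs}/a_{\min}\ge1/2$. With $M\ge2\tau A$ we obtain

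$$\frac C\mu\,\Delta_\infty\ge\frac{M}{2\mu}\Big(\frac{CZ_{\rm abs}}{a_{\min}}\Big)^2\ge\frac{A}{4m}.\qquad∎$$
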